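# The Approximation Threshold of Submodular Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular clustering, one selects $k$ centers $U$ from a set of candidates in a metric space so as to maximize $\sum_{p\in P}\phi(d(U,p))$ for a fixed non-increasing service function $\phi$. Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi identified the functions $\phi$ for which the ratio $1-1/e$ can be beaten, and left open by how much. Let $\eta_\phi=\inf_x\phi(3x)/\phi(x)$. We prove that for every $\phi$ with $\eta_\phi\le 2/5$, the best polynomial-time ratio is exactly $1-(1-\eta_\phi)/e$, unless P = NP. A deterministic algorithm attains it with no additive loss. For $\phi(x)=1/(1+x)$, the threshold is $1-2/(3e)\approx0.755$. For the remaining functions we obtain the ratio $1-(1-\eta_\phi)/2-\varepsilon$, whose distance from 1 is optimal up to a factor arbitrarily close to $e/2$.

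## 1 Introduction

Submodular clustering [BHP20] lies between metric clustering and maximum coverage. Each point receives a service that decreases with its distance to the nearest chosen center, and the total service is to be maximized. The objective is monotone and submodular, so the greedy algorithm has ratio $1-1/e$ [NWF78]. When the service is the indicator of a ball, this is optimal [Fei98].

Banihashem et al. [BBE+26] showed that, assuming P ≠ NP, a better constant is possible exactly when $\gamma_\phi=\inf_x\phi(2x)/\phi(x)$ is positive. They proved that greedy has ratio $1-1/e+c\,\eta_\phi^2$ for a very small absolute constant $c$. They also proved that it is NP-hard to beat $1-1/e+\gamma_{\phi,\mathbb Q}/e$, where $\gamma_{\phi,\mathbb Q}$ is the same infimum as $\gamma_\phi$ taken over rational $x$. For their running example $\phi(x)=1/(1+x)$, these bounds are about $0.632$ and $0.816$. They posed the closing of this gap as an open problem.

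**Question.** *What is the best approximation ratio for submodular clustering with a given service function?*

### 1.1 Our contributions

Input distances are rational, so we define
$$\eta_\phi:=\inf_{x\in\mathbb Q_{>0}}\frac{\phi(3x)}{\phi(x)},\qquad\text{with } 0/0:=1 .$$
This is at least the infimum over real $x$ used in [BBE+26], and equals it for continuous $\phi$. Our main result answers the question whenever $\eta_\phi\le2/5$.

**Theorem 1.** *Fix $\phi$ in the model of Section 3, with $\eta_\phi\le 2/5$. Unless P = NP, the best ratio of a deterministic polynomial-time algorithm for submodular clustering is exactly*
$$1-\frac1e+\frac{\eta_\phi}{e}.$$

For example, $\phi(x)=1/(1+x^j)$ has $\eta_\phi=3^{-j}$, so the theorem covers every $j=1,2,\dots$. The thresholds for $j=1$ and $j=2$ are about $0.755$ and $0.673$.

Theorem 1 is the combination of the next two statements.

**Theorem 2.** *For every $\phi$, a deterministic polynomial-time algorithm achieves the ratio $1-(1-\eta)/e$, where $\eta=\min\{\eta_\phi,2/5\}$. The guarantee holds against the standard linear programming relaxation.*

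**Theorem 3.** *For every $\phi$ with $\eta_\phi<1$ and every $\varepsilon>0$, it is NP-hard to achieve the ratio $1-(1-\eta_\phi)/e+\varepsilon$.*

Theorem 2 raises the gain over $1-1/e$ from quadratic to linear in $\eta_\phi$. Since $\gamma_\phi^2\le\eta_\phi\le\gamma_{\phi,\mathbb Q}\le\sqrt{\gamma_\phi}$ (see [BBE+26, Lemma 31 and (21)]), the two theorems also recover the characterization of [BBE+26].

For slowly decaying services, a second algorithm has a ratio that tends to 1 with $\eta_\phi$.

**Theorem 4.** *For every $\phi$ and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns at most $k$ centers whose expected value is at least $\big(1-(1-\eta_\phi)/2-\varepsilon\big)\mathrm{OPT}$.*

The proofs are in Sections A, B and C. For every $\phi$, the better of our two algorithms is within $0.06$ of the bound in Theorem 3.

**Remark 5.** We do not determine the exact threshold for $2/5<\eta_\phi<1$. Also, Theorems 1 and 3 concern the general model of [BBE+26], in which the candidate centers are part of the input. If the candidates must coincide with the points, our algorithms still apply, but our hardness proof does not. The hardness bound of [BBE+26] does cover that case.

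## 2 Related work

**Clustering.** Grouping fractional centers in order of radius goes back to [STA97, CS03], and half-integral intermediate solutions to [CGTS02]. The closest predecessor of our first algorithm is due to Charikar and Li [CL12], who form bundles of mass at least $1/2$ and match the bundles greedily. We instead sample from the bundles first and then match the samples. Letting nearby fractional units compete in pairs is also the idea of the local pivotal method in survey sampling [GLS12].

Byrka et al. [BGH+26] introduced an iterative rounding for $k$-median in which an opened center deletes the fractional centers that count it among their nearest neighbors. Our second algorithm is a version of their process, including their idea of opening high-degree centers outright. What is new there is the analysis for service functions.

Building on that process, OpenAI [Ope26] reached the threshold $1+2/e$ for $k$-median, and Hajiaghayi, Mahdian and Mirrokni [HMM26] attained the threshold for facility location. These results compare expected distance with fractional distance. They do not give our bounds, because fractional distance can be dominated by remote centers that provide almost no service.

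**Submodular optimization.** Sviridenko, Vondrák and Ward [SVW17] obtained the ratio $1-c/e-\varepsilon$ for functions of curvature $c$, and Soma and Yoshida [SY17] generalized this through discrete convexity. Theorem 1 has the same form with $c=1-\eta_\phi$. However, the curvature of our objective can equal 1 however slowly $\phi$ decays, for instance when two candidates serve all points equally.

**Service maximization.** Backurs and Har-Peled [BHP20] gave an approximation scheme in fixed Euclidean dimension. Bhore, Chan and Manurangsi [BCM26] beat $1-1/e$ for geometric coverage problems. Harris et al. [HLP+18] studied roundings that cover each point with a prescribed probability within a dilated radius. Our hardness proof uses the metric of [GK99, JMS02].

## 3 Preliminaries

**Problem setting.** The input consists of finite sets $P$ of points and $\mathcal U$ of candidates in a metric space with rational distances, and an integer $1\le k\le|\mathcal U|$. The fixed function $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is non-increasing. As in [BBE+26], computations with services are assumed to take polynomial time. Concretely, we take the values of $\phi$ at rational arguments to be rational and polynomial-time computable. The goal is to maximize $f(U)=\sum_{p\in P}\phi(d(U,p))$ over $U\subseteq\mathcal U$ with $|U|\le k$, where $f(\varnothing)=0$.

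**Balls and chains.** A *ball* around $p\in P$ is a set $B=\{u\in\mathcal U:d(p,u)\le r\}$ or the empty set, and we always keep track of its point $p$. The radius of a nonempty ball is $r(B)=\max_{u\in B}d(p,u)$. We put
$$B^+=\{u\in\mathcal U:d(p,u)\le3r(B)\},\qquad\varnothing^+=\varnothing .$$
We use the triangle inequality only in the following form:

(△) Any two members of $B$ are within distance $2r(B)$ of each other, and every candidate within distance $2r(B)$ of a member of $B$ lies in $B^+$.

A *chain* is a sequence $B_0,B_1,\dots$ of balls around one point with $B_\ell^+\subseteq B_{\ell+1}$ for all $\ell$. We call the indices $\ell$ *levels*.

**The relaxation.** For $t>0$, let $B_p(t)=\{u\in\mathcal U:\phi(d(p,u))>t\}$, which is a ball. Then
$$f(U)=\sum_{p}\int_0^\infty \mathbb 1\{U\cap B_p(t)\ne\varnothing\}\,dt .$$
For $y\in\mathbb R^{\mathcal U}_{\ge0}$, write $y(B)=\sum_{u\in B}y_u$ and $M(B)=\min\{1,y(B)\}$, and let
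$$\mathrm{LP}(y)=\sum_p\int_0^\infty M(B_p(t))\,dt .$$
Each integral is a finite sum, so maximizing $\mathrm{LP}(y)$ subject to $y(\mathcal U)=k$ is a linear program of polynomial size. We fix a rational optimal solution $y$. It satisfies $\mathrm{LP}(y)\ge\mathrm{OPT}$.

The next lemma removes $\phi$ from the analysis.

**Lemma 6.** *Let $0<\eta<1$ and $\eta\le\eta_\phi$. Let $D$ be a real function on the balls around $p$, with $D(\varnothing)=0$. If $\sum_{\ell\ge0}\eta^\ell D(B_\ell)\le0$ for every chain around $p$, then $\int_0^\infty D(B_p(t))\,dt\le0$.*

*Proof.* If $B_p(t)$ is nonempty with radius $r$, then $\phi(3r)\ge\eta\phi(r)>\eta t$. Hence $B_p(t)^+\subseteq B_p(\eta t)$, and $(B_p(\eta^\ell t))_{\ell\ge0}$ is a chain. The ball $B_p(t)$ is empty for $t\ge T:=\phi(0)$. Splitting $(0,T]$ at the values $\eta^\ell T$ gives
$$\int_0^\infty D(B_p(t))\,dt=\int_{\eta T}^{T}\sum_{\ell\ge0}\eta^\ell D(B_p(\eta^\ell t))\,dt\le0.\qquad\square$$

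## 4 Overview of proof

**Recap: standard rounding.** Independent rounding misses a ball $B$ with probability at most $e^{-y(B)}$, which gives the ratio $1-1/e$. The extra $\eta/e$ should come from backups: when a ball $B$ of mass 1 is missed, $B^+$ should still be hit.

**The obstacle.** Clusters of mass 1, formed in order of radius, provide these backups. However, they can scatter an isolated ball of mass $0.99$ over many distant clusters. Such a ball is missed with probability about $1/e$ and has no backup nearby. Smaller clusters protect isolated balls but no longer guarantee backups.

**Proof outline.** We round in two stages. First we cut $y$ into $2k$ bundles of mass $1/2$, in order of radius, and draw one *token* from each. Then we match the tokens greedily by distance and keep one token from each pair.

The second stage guarantees that a ball with two tokens has a backup. The first stage guarantees that, apart from mass less than $1/2$, every ball $B$ is covered by bundles lying entirely in $B^+$. Let $q$ be the number of bundles lying entirely in $B^+$. If $B$ has mass 1, its miss probability falls below $1/e$ by $\Omega(1/q)$, while its backup fails with probability $O(2^{-q})$. We show that this gain pays for the failure, treating $q\le1$ and $q\ge2$ separately.

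**Slowly decaying services.** When $\eta$ is close to 1, we cannot afford a loss at every level of a chain. In the process of [BGH+26], each fractional center can cause a loss at only one level at a time, and that level only moves outward. A potential function turns this observation into Theorem 4.

**Hardness of approximation.** In the reduction from Max $k$-Cover, covered elements are at distance $x$ from the solution and uncovered elements are at distance $3x$.

## A Optimal approximation ratio

In this section we prove Theorem 2. We analyze the following randomized algorithm, and derandomize it in Section A.4.

1. **Bundles.** Start with the residual vector $y$, and process all nonempty balls around all points in non-decreasing order of radius. While the current ball has residual mass at least $1/2$, remove from the residual a nonnegative vector of mass exactly $1/2$ supported on that ball. Each removed vector is a *bundle*.
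2. **Tokens.** Independently for each bundle $\nu$, place one token at a random candidate, choosing $u$ with probability $2\nu_u$.
3. **Matching.** Repeatedly pair the two closest unpaired tokens.
4. **Selection.** Keep one token of each pair, uniformly and independently. Let $S$ be the set of their locations.

The set $\mathcal U$ is itself a ball and has mass $k$, so Step 1 uses up all of $y$. There are therefore $2k$ bundles, and $|S|\le k$.

### A.1 Preliminary tools

**Lemma 7.** *For every ball $B$, the bundles that are not supported in $B^+$ put total mass less than $1/2$ on $B$.*

*Proof.* Assume $B\neq\varnothing$. A bundle created no later than the processing of $B$ has support of diameter at most $2r(B)$. By (△), it either avoids $B$ or is supported in $B^+$. Later bundles use only the residual left after $B$ is processed, which has mass less than $1/2$ on $B$. □

Let $n(B)$ be the number of tokens in $B$. Let $B^-$ be the largest ball around the same point with $(B^-)^+\subseteq B$. Define
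$$\psi(B)=2^{-n(B)}\cdot\mathbb 1\{n(B^-)\le1\}\cdot\mathbb 1\{n(B^+)\ge2n(B)-1\}.$$

**Lemma 8.** *Given the token locations, $\Pr[S\cap B=\varnothing]\le\psi(B)$.*

*Proof.* In any ball $C$, at most one token has its partner outside $C^+$. Suppose that two do, and consider the moment when the first of them is paired. By (△), its partner is at distance more than $2r(C)$, while the second token is unpaired and within distance $2r(C)$. This contradicts the greedy rule.

The miss probability is $0$ if $B$ contains a whole pair, and $2^{-n(B)}$ otherwise. Suppose that $B$ contains no pair. The observation for $C=B^-$ gives $n(B^-)\le1$. For $C=B$, it gives at least $n(B)-1$ tokens in $B^+\setminus B$. □

Fix $0<\eta\le2/5$, and put
$$\rho=1-\frac{1-\eta}{e}\in(0.62,\,0.78),\qquad D(B)=\mathbb E\,\psi(B)-1+\rho M(B).$$
Our goal is the following inequality.

**Lemma 9.** *Every chain satisfies $\sum_{\ell\ge0}\eta^\ell D(B_\ell)\le0$.*

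Fix a chain and a level $\ell$. Write $B=B_\ell$, $B'=B_{\ell+1}$ and $B''=B_{\ell+2}$, and define the tail
$$R=\sum_{i\ge0}\eta^iD(B_{\ell+i}).$$
Call a bundle, and its token, *inner* if the bundle is supported in $B'$, and *outer* otherwise. We use the following notation:

- $q$ is the number of inner bundles;
- $K$ is the number of inner tokens in $B$, and $\kappa=\mathbb EK$;
- $I$ is the number of outer tokens in $B$, and $\sigma=\mathbb EI$;
- $J$ is the number of outer tokens in $B'\setminus B$, and $\beta=\mathbb EJ$.

The variable $K$ is independent of $(I,J)$. We have $2y(B)=\kappa+\sigma$ and $2y(B')=q+\sigma+\beta$. Lemma 7 gives $\sigma<1$. Since $B^+\subseteq B'$, and hence $B\subseteq(B')^-$,
$$\psi(B)\le2^{-K-I}\,\mathbb 1\{q+J\ge2K+I-1\},\qquad \psi(B')\le2^{-q-I-J}\,\mathbb 1\{K+I\le1\}.\tag{1}$$

If $y(B')\ge1$, then $M=1$ at all levels after $\ell$. Using $(1-\rho)/(1-\eta)=1/e$, we get in this case
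$$R=\sum_{i\ge0}\eta^i\,\mathbb E\,\psi(B_{\ell+i})-\frac1e-\rho\,(1-M(B)).\tag{2}$$

**Lemma 10.** *The following bounds hold.*

*(a) $\mathbb E[s^It^J]\le e^{-(1-s)\sigma-(1-t)\beta}$ for $s,t\in[0,1]$, with $0^0=1$.*

*(b) $\mathbb E[2^{-I-J}\mathbb 1\{I\le1\}]\le(1+\sigma/2)\,e^{-\sigma-\beta/2}$.*

*(c) $\Pr[I\ge1,\ J\ge1]\le\beta\Pr[I\ge1]$.*

*(d) $e^{-\sigma/2}\le1-\rho\sigma/2$. Equivalently, $e^{-\sigma/2}-1/e-\rho(1-\sigma/2)\le-\eta/e$.*

*Proof.* For (a), factor the expectation over the outer bundles and use $1-z\le e^{-z}$.

For (b), add the outer bundles one at a time. Let $H$ be the current left side, and let $H_0=\mathbb E[2^{-J}\mathbb 1\{I=0\}]$. By (a), $H_0\le e^{-\sigma-\beta/2}$. Suppose that the next token lands in $B$ with probability $x$ and in $B'\setminus B$ with probability $x'$, and put $z=x+x'/2$. The left side becomes $(1-z)H+xH_0/2$. By induction, it suffices to show that
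$$(1-z)(1+\sigma/2)+x/2\le e^{-z}(1+\sigma/2+x/2).$$
Since $x\le z$, the right side minus the left side is
$$(1+\tfrac\sigma2)(e^{-z}-1+z)-\tfrac x2(1-e^{-z})\ \ge\ (1+\tfrac z2)e^{-z}-(1-\tfrac z2).$$
This is nonnegative because $\tanh(z/2)\le z/2$.

For (c), take a union bound over the token that lands in $B'\setminus B$. The event that some other outer token lands in $B$ is independent of that token, and has probability at most $\Pr[I\ge1]$.

For (d), convexity reduces the claim to $\sigma\in\{0,1\}$, and $e^{-1/2}<0.61<1-\rho/2$. □

### A.2 At most one inner bundle

We first treat the levels that pay for themselves.

**Lemma 11.** *If $q=0$, or if $q=1$ and $y(B')<1$, then $D(B)\le0$.*

*Proof.* When $q\le1$ we have $M(B)=(\kappa+\sigma)/2$. So $D(B)$ is the expectation over $K\in\{0,1\}$ of
$$D_K=\mathbb E[\psi(B)\mid K]-1+\rho(K+\sigma)/2 .$$
By (1) and Lemma 10(a) and (d), $D_0\le0$. This settles $q=0$.

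Let $q=1$ and $V=\mathbb E[2^{-1-I}\mathbb 1\{J\ge I\}]$. By (1), $\mathbb E[\psi(B)\mid K=1]\le V$. Lemma 10(c) gives $V\le\frac12\Pr[I=0]+\frac\beta4\Pr[I\ge1]$. With Lemma 10(a), we obtain
$$V\le\tfrac12e^{-\sigma/2},\qquad\text{and}\qquad V\le\tfrac12e^{-\sigma}+\tfrac\beta4(1-e^{-\sigma})\ \text{ if }\beta\le2.\tag{3}$$

If $y(B')<1$, then $\beta<1-\sigma$. On $[0,1]$ we have $1-e^{-\sigma}\le\sigma$ and $e^{-\sigma}-1+\sigma\le\sigma/e$. Therefore
$$\begin{aligned}D_1&\le\frac{e^{-\sigma}-1+\sigma}2+\frac{\sigma(1-\sigma)}4-\frac{(1-\rho)(1+\sigma)}2\\&\le\frac{\sigma}{2e}+\frac{\sigma(1-\sigma)}4-0.11(1+\sigma)\\&\le0.324\,\sigma-\frac{\sigma^2}4-0.11\ \le\ 0.324^2-0.11\ <\ 0.\qquad\square\end{aligned}$$

In the remaining cases $D(B)$ may be positive, and we bound the whole tail.

**Lemma 12.** *If $q=1$ and $y(B')\ge1$, then $R\le0$.*

*Proof.* Here $\sigma+\beta\ge1$. By Lemma 7 applied to $B'$, the bundles supported in $B''$ have total mass more than $1/2$. So there are at least two of them, and $n(B'')\ge2$ always. It follows that $\psi(B_{\ell+i})=0$ for $i\ge3$, and that
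$$\psi(B'')\le\tfrac14\mathbb 1\{n(B')\le1\}=\tfrac14\mathbb 1\{I=J=0\}.$$
By (2), $R$ is the expectation over $K\in\{0,1\}$ of
$$R_K=\mathbb E[\psi(B)+\eta\psi(B')+\eta^2\psi(B'')\mid K]-\frac1e-\rho\Big(1-\frac{K+\sigma}2\Big).$$

For $K=0$, (1) and Lemma 10(a) and (d) give
$$R_0\le\eta\Big(-\frac1e+\frac12e^{-1/2}+\frac{\eta}{4e}\Big)\le\eta\,(-0.3678+0.3033+0.0368)<0 .$$

For $K=1$, (1) and Lemma 10(a) give
$$R_1+\frac1e\le V+e^{-\sigma}\Big(\frac15e^{-\beta/2}+\frac1{25}e^{-\beta}\Big)-0.31(1-\sigma).\tag{4}$$
We show that the right side is less than $1/e=0.36787\ldots$

Suppose that $\beta\ge3/4$. By the first bound in (3), the right side of (4) is at most
$$\tfrac12e^{-\sigma/2}+0.1564\,e^{-\sigma}-0.31(1-\sigma).$$
This is convex in $\sigma$. It is below $0.347$ at $\sigma=0$ and below $0.361$ at $\sigma=1$.

Suppose that $\beta\le3/4$, so that $\sigma\ge1/4$. By the second bound in (3), the right side of (4) is at most
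$$\frac\beta4+e^{-\sigma}\Big(\frac12-\frac\beta4+\frac15e^{-\beta/2}+\frac1{25}e^{-\beta}\Big)-0.31(1-\sigma).$$
This is convex in each variable separately on $[\frac14,1]\times[0,\frac34]$, so its maximum is at a corner. At $(\sigma,\beta)=(\frac14,0)$, $(\frac14,\frac34)$, $(1,0)$ and $(1,\frac34)$, it is below $0.344$, $0.321$, $0.273$ and $0.361$, respectively. □

### A.3 At least two inner bundles

**Lemma 13.** *If $q\ge2$, then $R\le0$.*

*Proof.* We reduce to the case where $K$ is binomial and $\kappa=\sigma=1$, and then evaluate the bound.

**Part 1: reduction to a binomial.** Here $y(B')\ge1$ and $n(B')\ge2$ always, so $\psi(B_{\ell+i})=0$ for $i\ge2$. Put $\alpha=\eta\,2^{-q}e^{-\beta/2}$, and note that $\alpha\le\eta/4\le0.1$. By (1) and Lemma 10(a) and (b),
$$\mathbb E[\psi(B)+\eta\psi(B')\mid K=j]\le w(j),$$
where
$$w(0)=e^{-\sigma/2}+\alpha\big(1+\tfrac\sigma2\big)e^{-\sigma},\qquad w(1)=\tfrac12e^{-\sigma/2}+\alpha e^{-\sigma},\qquad w(j)=2^{-j}e^{-\sigma/2}\ \ (j\ge2).$$

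Call the case $q=2$, $\beta\le1/2$ *exceptional*. In this case we redefine $w(2)=1/8$. This is valid because, for $K=q=2$, (1) gives $\psi(B)\le\frac14\mathbb 1\{J\ge1\}$ and $\psi(B')=0$.

In both cases $w$ is decreasing on $\{0,\dots,q\}$. It is also convex. Indeed,
$$w(0)-2w(1)+w(2)=w(2)-\alpha(1-\sigma/2)e^{-\sigma}\ge\tfrac18-\tfrac1{10},$$
and the other second differences are clearly positive.

Let $W(s)=\mathbb E\,w(\mathrm{Bin}(q,s))$. As the Bernstein polynomial of a decreasing convex sequence, $W$ is decreasing and convex on $[0,1]$. Moreover $\mathbb E\,w(K)\le W(\kappa/q)$ [Hoe56]. To see this, fix the sum of two of the $q$ success probabilities. Then $\mathbb E\,w(K)$ is an increasing affine function of their product, so it is largest when they are equal.

By (2), it now suffices to prove that
$$W(\kappa/q)-\rho\max\Big\{0,\ 1-\frac{\kappa+\sigma}2\Big\}\le\frac1e\qquad\text{for all }\kappa\in[0,q].\tag{5}$$
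The left side is convex on $[0,2-\sigma]$ and decreasing on $[2-\sigma,q]$. So only $\kappa=0$ and $\kappa=2-\sigma$ need checking. At $\kappa=0$, Lemma 10(d) bounds the left side by $1/e-\eta/e+\alpha<1/e$.

**Part 2: reduction to $\kappa=\sigma=1$.** Let $\kappa=2-\sigma$ and $s=\kappa/q\in[1/q,2/q]$. Hold $\alpha$ fixed and substitute $\sigma=2-qs$. Outside the exceptional case, the left side of (5) becomes
$$G(s)=e^{-1}g(s)^q+\alpha e^{-2}h(s),$$
where
$$g(s)=(1-\tfrac s2)e^{s/2},\qquad h(s)=e^{qs}(1-s)^{q-1}c(s),\qquad c(s)=(2-\tfrac{qs}2)(1-s)+qs .$$
In the exceptional case $s\ge1/2$, and the left side of (5) is
$$G(s)-s^2\big(\tfrac14e^{-\sigma/2}-\tfrac18\big)\le G(s)-0.0066.\tag{6}$$

We claim that $G$ is decreasing on $[1/q,2/q]$. Since $qs\ge1$,
$$(g^q)'=-\tfrac{qs}4e^{s/2}g^{q-1}\le-\tfrac14g^{q-1}.$$
We also have $c(s)\ge1-s$, $c'(s)=q/2-2+qs$ and $(1-s)e^s\le g(s)$. Hence
$$\begin{aligned}h'&=e^{qs}(1-s)^{q-2}\big[(1-qs)\,c+(1-s)\,c'\big]\\&\le(\tfrac q2-1)\,e^{qs}(1-s)^{q-1}\ \le\ (\tfrac q2-1)\,e^s g^{q-1}.\end{aligned}$$
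Thus $eG'\le g^{q-1}(-1/4+\alpha q/2)$. This is negative because $\alpha q/2\le0.2\,q\,2^{-q}\le0.1$. Therefore
$$G(s)\le G(1/q)=e^{-1/2}\Big(1-\frac1{2q}\Big)^q+\frac\alpha e\Big(1-\frac1q\Big)^{q-1}\Big(\frac52-\frac3{2q}\Big).$$

**Part 3: evaluation.** Recall that $1/e>0.3678$.

For $q=2$, we have $G(1/2)\le0.3412+0.322\,\alpha$. If $\beta>1/2$, then $\alpha\le0.1e^{-1/4}<0.078$, so $G(1/2)<0.3664$. In the exceptional case, (6) is at most $0.3412+0.0322-0.0066=0.3668$.

For $q=3$, we have $\alpha\le1/20$, so
$$G(1/3)\le\frac{125}{216}e^{-1/2}+\frac2{45e}<0.3511+0.0164=0.3675 .$$

For $q\ge4$, use $(1-\frac1{2q})^q\le e^{-1/2-1/(8q)}$, $(1-\frac1q)^{q-1}\le\frac{27}{64}$ and $\frac52\alpha\le2^{-q}$. These give
$$e\,G(1/q)\le e^{-1/(8q)}+\frac{27}{64}2^{-q}\le1-\frac1{8q+1}+\frac{27}{64}2^{-q}<1 .$$
The last step holds because $(8q+1)2^{-q}\le33/16<64/27$. This proves (5). □

### A.4 Putting everything together

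*Proof of Lemma 9.* If Lemma 11 applies at every level, then every term is nonpositive. Otherwise, let $\ell$ be the first level at which it does not apply. The earlier terms are nonpositive. The remaining terms sum to $\eta^\ell R$, which is nonpositive by Lemma 12 or Lemma 13. □

*Proof of Theorem 2.* Define the following function of the token locations:
$$\hat f=\sum_p\int_0^\infty\big(1-\psi(B_p(t))\big)\,dt .$$
If $\eta>0$, Lemmas 6 and 9 give $\mathbb E\hat f\ge\rho\,\mathrm{LP}(y)$. If $\eta=0$, the same holds with $\rho=1-1/e$, because
$$\mathbb E\psi(B)\le\mathbb E\,2^{-n(B)}\le e^{-y(B)}\le1-(1-1/e)M(B).$$
By Lemma 8, the expectation of $f(S)$ given the tokens is at least $\hat f$.

It remains to derandomize. The function $\hat f$ involves at most $|P||\mathcal U|$ nonempty balls. Each $\psi(B)$ depends only on the counts $n(B^-),n(B),n(B^+)\in\{0,\dots,2k\}$. When some tokens are fixed, the joint distribution of these counts can be computed exactly by dynamic programming over the other bundles.

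We can therefore fix the tokens one at a time without decreasing the conditional expectation of $\hat f$. We then compute the matching and fix the $k$ selections in the same way, using the conditional expectation of $f(S)$. All arithmetic is on rationals of polynomial length. The output has value at least $\rho\,\mathrm{LP}(y)\ge\rho\,\mathrm{OPT}$. □

## B Tight hardness

We use the following form of Feige's theorem.

**Theorem 14** ([Fei98, proof of Theorem 5.3]). *For every $0<\delta<1/e$, given a set system and an integer $k$, it is NP-hard to distinguish between the following cases: some $k$ sets cover all elements, or every $k$ sets cover at most a $1-1/e+\delta$ fraction of the elements.*

*Proof of Theorem 3.* Choose $0<\delta<\min\{\varepsilon/2,\,1-\eta_\phi,\,1/e\}$. Fix a rational $x>0$ with $\phi(x)>0$ and $\theta:=\phi(3x)/\phi(x)\le\eta_\phi+\delta$.

Given a set system, let $P$ be its elements and $\mathcal U$ its sets. Two distinct elements, or two distinct sets, are at distance $2x$. An element is at distance $x$ from each set containing it, and at distance $3x$ from every other set. This is a metric: every distance is at least $x$, and a triangle with a side of length $3x$ also has a side of length $2x$.

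In the first case of Theorem 14, $\mathrm{OPT}=|P|\phi(x)$. In the second case,
$$\frac{\mathrm{OPT}}{|P|\phi(x)}\le1-\Big(\frac1e-\delta\Big)(1-\theta)\le1-\frac{1-\eta_\phi}e+2\delta<1-\frac{1-\eta_\phi}e+\varepsilon .$$
An algorithm with the stated ratio would distinguish the two cases. □

## C Slowly decaying service functions

In this section we prove Theorem 4. If $\eta_\phi=0$, it follows from Theorem 2. If $\eta_\phi=1$, then $\phi$ is constant on $(0,\infty)$ and the problem can be solved exactly [BBE+26, Section 1.1]. So let $\eta=\eta_\phi\in(0,1)$.

Fix an integer $N\ge\max\{2,16/\varepsilon^2\}$. If $k<N^7$, we use exhaustive search. Assume from now on that $k\ge N^7$.

### C.1 The process

Place $Nk$ tokens independently, each according to the distribution $y/k$. Initially all tokens are *live* and *closed*. Let $A$ be the current set of live tokens.

Each token $a$ fixes an order of all tokens by distance from $a$, with $a$ itself first. While $a$ is live, its *list* $L(a)$ consists of the first $N$ live tokens in this order, or all live tokens if $|A|<N$. A member of $L(a)$ stays on the list until one of the two tokens is deleted.

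The process has two kinds of transitions:

- Each live closed token $h$ *fires* at rate 1. It becomes open, and every live token $a$ with $h\in L(a)$ is deleted from $A$. This includes $h$ itself.
- Each live token $a$ is deleted on its own at rate $N-|\{h\in L(a):h\text{ is closed}\}|$.

In addition, whenever a live closed token lies on more than $N^3$ lists, it is *forced* open at once, and it remains live. Open tokens stay open after deletion.

Every live token is deleted at total rate exactly $N$. Each transition deletes a token, so $A$ is empty after at most $Nk$ transitions. The algorithm simulates these transitions. Let $S$ be the final set of locations of open tokens. The output is $S$ if $|S|\le k$, and a uniformly random $k$-subset of $S$ otherwise.

### C.2 Number of centers

**Lemma 15.** $\mathbb E\max\{0,|S|-k\}\le3k/N$.

*Proof.* Let $Z$ count the firings so far. Firings occur at rate at most $|A|$, while $|A|$ decreases at expected rate $N|A|$. So $Z+|A|/N$, observed after each transition, is a supermartingale starting at $k$. A transition deletes at most $N^3$ tokens, so the increments have absolute value at most $N^2$. The martingale part therefore has variance at most $N^4\cdot Nk$. At the end,
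$$\mathbb E\max\{0,Z-k\}\le N^{5/2}\sqrt k\le k/N .$$

Next, the list of a token $a$ starts with $N$ members and gains a member only when it loses one. It loses members at expected rate at most $N^2$, and the expected lifetime of $a$ is $1/N$. So in expectation at most $2N$ tokens ever appear on $L(a)$, and there are at most $2N^2k$ pairs $(a,h)$ such that $h$ ever appears on $L(a)$. Each forced token accounts for more than $N^3$ such pairs. Hence at most $2k/N$ tokens are forced in expectation. □

### C.3 Service

Let $n(B)$ be the initial number of tokens in $B$, and put $\widetilde M(B)=\min\{1,n(B)/N\}$.

**Lemma 16.** *Given the token locations, every chain satisfies*
$$\sum_{\ell\ge0}\eta^\ell\Pr[S\cap B_\ell\ne\varnothing]\ \ge\ \frac{1+\eta}2\sum_{\ell\ge0}\eta^\ell\,\widetilde M(B_\ell).$$

*Proof.* Let $F$ be the $N$ tokens nearest to the point of the chain. Let $A_\ell$ be the live tokens of $F$ in $B_\ell$, and put $x_\ell=|A_\ell|/N$. Initially $x_\ell=\widetilde M(B_\ell)$. Call level $\ell$ *unserved* if $B_\ell$ contains no open token.

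For a live token $a\in F$, let $\lambda(a)$ be the least $\ell$ such that $a\in A_\ell$ and $A_\ell\not\subseteq L(a)$. If there is no such level, set $\lambda(a)=\infty$ and $\eta^{\lambda(a)}=0$. We need two facts.

First, $\lambda(a)$ never decreases, because lists keep their surviving members.

Second, suppose that $\lambda(a)=\ell<\infty$. Some token of $A_\ell$ is missing from $L(a)$. So $L(a)$ has $N$ members, all within distance $2r(B_\ell)$ of $a$. By (△), they all lie in $B_{\ell+1}$.

Consider the potential
$$\Phi=\sum_{\ell\text{ unserved}}\eta^\ell(1-x_\ell)+\frac1{2N}\sum_{\substack{a\in A\cap F\\ \lambda(a)\text{ unserved}}}\eta^{\lambda(a)} .$$
If a level is served, then so are all later levels. With the first fact, this shows that no token's term in the second sum ever increases. Forced openings cannot increase $\Phi$.

Fix an unserved level $\ell$. For $a\in A_\ell$, let $N\tau_\ell(a)$ be the rate at which $a$ is deleted by transitions other than firings in $B_\ell$. The tokens of $A_\ell$ fire at total rate $Nx_\ell$, and each such firing removes term $\ell$ from the first sum. The drift of that term is therefore at most
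$$\eta^\ell\sum_{a\in A_\ell}\big(\tau_\ell(a)-(1-x_\ell)\big).$$
We examine each summand.

- If $\ell<\lambda(a)$, then $A_\ell\subseteq L(a)$. So $\tau_\ell(a)\le1-x_\ell$, and the summand is nonpositive.
- If $\ell>\lambda(a)$, the second fact shows that $L(a)$ consists of $N$ tokens in $B_\ell$, all of which are closed. So $\tau_\ell(a)=0$, and the summand is nonpositive.
- If $\ell=\lambda(a)$, the term of $a$ in the second sum vanishes when $a$ is deleted or a token of $A_\ell$ fires. This happens at rate at least $N(\tau_\ell(a)+x_\ell)$. The summand and this term together have drift at most $\eta^\ell\big(\frac12(\tau_\ell(a)+x_\ell)-1\big)\le0$.

Thus $\Phi$ is a bounded supermartingale. Its final value is $\sum_\ell\eta^\ell\,\mathbb 1\{S\cap B_\ell=\varnothing\}$.

The level $\lambda(a)$ is at least the first level whose ball contains $a$. So, with $x_{-1}=0$, the initial value of $\Phi$ is at most
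$$\sum_\ell\eta^\ell(1-x_\ell)+\frac12\sum_\ell\eta^\ell(x_\ell-x_{\ell-1})=\sum_\ell\eta^\ell\Big(1-\frac{1+\eta}2\,x_\ell\Big).$$
Comparing the expected final value with the initial value proves the lemma. □

### C.4 Putting everything together

*Proof of Theorem 4.* For $0\le m\le k$, let $\mu(m)=\mathbb E\min\{1,\mathrm{Bin}(Nk,m/k)/N\}$. This function is concave and non-decreasing, with $\mu(0)=0$. The variance of $\mathrm{Bin}(Nk,1/k)$ is at most $N$, so $\mu(1)\ge1-N^{-1/2}$. Hence every ball satisfies
$$\mathbb E\,\widetilde M(B)=\mu(y(B))\ge(1-N^{-1/2})\,M(B).$$
Average Lemma 16 over the token locations, and apply Lemma 6 to the function
$$B\mapsto\frac{1+\eta}2(1-N^{-1/2})M(B)-\Pr[S\cap B\ne\varnothing].$$
This gives
$$\mathbb Ef(S)\ge\frac{1+\eta}2\,(1-N^{-1/2})\,\mathrm{OPT}.$$

Suppose that $|S|>k$. A random $k$-subset of $S$ keeps each point's nearest center with probability $k/|S|$, so its expected value is at least $f(S)\,k/|S|$. In particular $f(S)/|S|\le\mathrm{OPT}/k$, and the expected loss from taking the subset is at most $(|S|-k)\,\mathrm{OPT}/k$.

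By Lemma 15, the expected value of the output is at least
$$\Big(\frac{1+\eta}2-\frac1{\sqrt N}-\frac3N\Big)\mathrm{OPT}\ \ge\ \Big(1-\frac{1-\eta}2-\varepsilon\Big)\mathrm{OPT}.\qquad\square$$
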